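\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\mathrm{e}}
\def\d{\partial}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem*{hyp}{Hypothesis CS}

\begin{document}

\title{Gap-ratio distributions beyond the sine kernel:\\
cancellation through third order for the circular unitary ensemble
and, conditionally, for Riemann $\zeta$ zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spectra whose correlation functions are, to all orders in a small parameter $1/L$, stationary averages of sine-kernel determinants with a slowly modulated density. We prove that the corrections of orders $L^{-1}$, $L^{-2}$ and $L^{-3}$ to their gap-ratio distribution vanish, and that those of orders $L^{-4}$ and $L^{-5}$ are multiples of a single explicit function. The class contains the circular unitary ensemble, for which this proves and evaluates the $N^{-4}$ correction found numerically by Nishigaki. It also contains the Riemann zeta zeros at height $T$, with $L=\log(T/2\pi)$, if the conjectural Conrey--Snaith correlation formulas hold uniformly for a slowly growing number of points. Under this hypothesis the gap ratios of the zeros deviate from the sine-kernel law at order exactly $L^{-4}$, rather than at the order $L^{-3}$ proposed earlier. The deviation has the same shape as for the unitary ensemble, the opposite sign, and an amplitude given by an explicit arithmetic constant.
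\end{abstract}

\section{Introduction}
The eigenphases of the circular unitary ensemble CUE$_N$ and, conjecturally, the zeros of the Riemann zeta function have the same limiting local statistics. At unit mean spacing these are governed by the sine kernel $S(x,y)=\sin(\pi d)/\pi d$, where $d=x-y$ throughout. The two spectra also approach this limit in a similar way. From the pair correlation function, Bogomolny, Bohigas, Leboeuf and Monastra \cite{BBLM} were led to model the zeros near height $T$ by a determinantal point process (DPP). In the form used in \cite{BFM,Nish}, its kernel is
\begin{align}
K_{\rm RZ}=S+\frac{2\Lambda}{L^2}\,\pi d\sin\pi d+\frac{4Q}{L^3}(\pi d)^2\cos\pi d+\mathcal O(L^{-4}),
\qquad L=\log\frac{T}{2\pi},
\label{KRZ}
\end{align}
with $\Lambda=1.573\ldots$ and $Q=2.315\ldots$. Through second order this is the CUE kernel at $N=N_{\rm e}=L/\sqrt{12\Lambda}$. For the gap probability of a single interval in CUE$_N$, Forrester and Shen \cite{FS} expressed the $N^{-2}$ correction as a second derivative of the limit, and two further orders were computed in \cite{TWc}.

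The ratio $r$ of two consecutive spacings \cite{OH,ABGR} behaves differently. By solving a Tracy--Widom system numerically, Nishigaki \cite{Nish} found that the $N^{-2}$ correction to its distribution $P_{\rm r}(r)$ cancels for CUE$_N$, leaving a term of order $N^{-4}$. The reason was left open, and a hard-edge analogue has since been reported \cite{NishJ}. From the third-order term in (\ref{KRZ}) and from tables of zeros, it was concluded in \cite{Nish} that the deviation for the Riemann zeros is of order $L^{-3}$.

In this article we prove a stronger cancellation, for a class of spectra which need not be determinantal. Their correlation functions are averages of sine-kernel determinants whose local density $1+u/L$ varies slowly; the precise condition is (\ref{follow}). For all such spectra, Theorem~\ref{main} gives
\begin{align}
\Prob(r\le r_0)=\int_0^{r_0}P^{(0)}_{\rm r}(r)\,dr+\omega_L\Psi(r_0)+\mathcal O(L^{-6}),
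\qquad
\omega_L=\frac{\av{u'^2}}{L^4}-\frac{3\av{uu'^2}}{L^5}.
\label{law}
\end{align}
Here $P^{(0)}_{\rm r}$ is the sine-kernel limit, and $\Psi$ is an explicit universal function which vanishes only at $r_0=1$. The mechanism is that, through third order, every stationary modulation acts as a mixture of uniform dilations, and a dilation does not change $r$. There are three consequences.
\begin{enumerate}
\item For CUE$_N$ one has $P_{\rm r}=P_{\rm r}^{(0)}+\Psi'/(60N^4)+\mathcal O(N^{-6})$.
\item The coefficient of $L^{-3}$ in the gap-ratio distribution computed from (\ref{KRZ}) is identically zero. That kernel therefore does not account for an exponent $-3$.
\item Assume the correlation formulas of Conrey and Snaith \cite{CS} in the uniform version stated in Section~\ref{zetagap}. Then the Riemann zeros obey (\ref{law}) with $\omega_L=-2\Lambda_4L^{-4}+3Q_5L^{-5}$, where $\Lambda_4\approx33.9$ and $Q_5\approx161$ are given by (\ref{consts}).
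\end{enumerate}
The first two statements are unconditional. The hypothesis of the third is unproved, and it contains the sine-kernel conjecture for the zeros.

The idea of averaging a sine kernel modulated by the primes is due to Bogomolny and Keating \cite{BK}. They used it heuristically and found agreement with the ratios conjecture for two and three points. We give the average an algebraic meaning and prove the agreement for any number of points.

The plan of the article is the following. Section 2 defines the class of spectra, states the main theorem, and expands the J\'anossy densities to all orders. Section 3 computes the first five orders by a gradient expansion and completes the proof. Section 4 applies the theorem to translation-invariant kernels, including that of CUE$_N$. Section 5 treats the Riemann zeros.

\section{J\'anossy density of the modulated sine kernel}
\subsection{Stationary averages}
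Let $\mathcal P=\mathbb C[u,u',u'',\ldots]$, with the derivation $\d u^{(j)}=u^{(j+1)}$, and give $u^{(j)}$ the weight $j+1$. A \emph{stationary average} is a linear functional $\av{\cdot}$ on $\mathcal P$ such that
\[
\av1=1,\qquad\av u=0,\qquad\av{\d G}=0\quad(G\in\mathcal P).
\]
We do not require positivity; for CUE$_N$ we shall find $\av{u^2}=-1/6$. Set $\varepsilon=2\pi/L$ and introduce the formal series
\begin{align}
\eta(t)=\sum_{q\ge1}\frac{u^{(q-1)}t^q}{q!},\qquad
\phi(x)=x+\frac{\eta(\varepsilon x)}{2\pi},\qquad
K_\phi(x,y)=\frac{\sin\pi(\phi(x)-\phi(y))}{\pi(x-y)}.
\label{Kphi}
\end{align}
With $u(t)=\eta'(t)$, the local density is $K_\phi(x,x)=1+u(\varepsilon x)/L$. The coefficient of $L^{-j}$ in $K_\phi$ has weight $j$, and we define functions $R_n^{(j)}$ by
\begin{align}
\bigl\langle\det[K_\phi(x_i,x_l)]_{i,l=1}^n\bigr\rangle=\sum_{j\ge0}L^{-j}R_n^{(j)}(x_1,\ldots,x_n).
\label{Rnj}
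\end{align}

By a \emph{spectrum} we mean a random, locally finite, nondecreasing sequence $(X_i)_{i\in\mathbb Z}$ with $X_0=0$, depending on $L$. It represents the unfolded levels seen from a typical level. Its spacings are $s_i=X_i-X_{i-1}$, and $r=s_1/s_2$, $\tilde r=\min(r,1/r)$; we put $r=1$ if $s_1s_2=0$. Let $\mathcal N_n(\Omega)$ be the expected number of $n$-tuples of distinct nonzero indices for which $(X_{i_1},\ldots,X_{i_n})\in\Omega$. All sets are Borel.

\begin{dfn}
A spectrum \emph{follows} a stationary average if, for every $A>0$ and every sufficiently large fixed $m$,
\begin{align}
\mathcal N_n(\Omega)=\sum_{j=0}^mL^{-j}\int_\Omega R_{n+1}^{(j)}(0,x)\,dx+\mathcal O(L^{-A})\qquad(L\to\infty)
\label{follow}
\end{align}
uniformly for
\begin{align}
1\le n\le\frac{A\log L}{\log\log L},\qquad\Omega\subset[0,\log L]^n\ \text{convex}.
\label{range}
\end{align}
\end{dfn}

In the range (\ref{range}) we have $(n+1)!\,(C\log L)^n\le L^{2A+o(1)}$. Hence (\ref{follow}) holds for $m\ge3A$ whenever $\mathcal N_n(\Omega)=\int_\Omega R_{n+1}(0,x)dx+\mathcal O(L^{-A})$, with functions $R_n$ that satisfy, for the values of $n$ involved,
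\begin{align}
\Bigl|R_n-\sum_{j\le m}L^{-j}R_n^{(j)}\Bigr|\le n!\,C_m^n\Bigl(\frac{n\log L}{L}\Bigr)^{m+1}
\quad\text{on }[0,\log L]^n.
\label{suff}
\end{align}

For a kernel $K$ and $x\in[0,t]^l$, the J\'anossy density is the Fredholm minor
\begin{align}
J[K](x;t)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[0,t]^n}\det K(0,x,z)\,dz,
\label{Jan}
\end{align}
where $K(0,x,z)$ is the matrix of $K$ at the $1+l+n$ listed points. Let $J^{(j)}(x;t)$ be the same series with $R^{(j)}_{1+l+n}(0,x,z)$ in place of the determinant. For $\bs=(s_1,\ldots,s_k)$ and $x_i=s_1+\cdots+s_i$ we put
\[
P^{(j)}(\bs)=J^{(j)}(x_1,\ldots,x_k;x_k).
\]
In particular $P^{(0)}$ is the joint density of $k$ consecutive spacings of the sine process. We write $\Prob_0$ and $\E_0$ for its law and expectation, and $P_{\rm c}^{(0)}$ for $P^{(0)}$ when $k=2$.

\begin{thm}\label{main}
Suppose that a spectrum follows a stationary average. Fix $k\ge1$, and define $\omega_L$ as in (\ref{law}).
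\begin{enumerate}
\item[\rm(i)] For every $m$, uniformly over convex sets $\Omega\subset[0,\infty)^k$,
\[
\Prob(\bs\in\Omega)=\sum_{j=0}^mL^{-j}\int_\Omega P^{(j)}d\bs+\mathcal O(L^{-m-1}).
\]
\item[\rm(ii)] Uniformly over convex cones $\Omega\subset[0,\infty)^k$,
\[
\Prob(\bs\in\Omega)=\Prob_0(\bs\in\Omega)+\omega_L\Psi_k(\Omega)+\mathcal O(L^{-6}),
\]
where $\Psi_k$ depends neither on the spectrum nor on the average.
\item[\rm(iii)] Eq.~(\ref{law}) holds uniformly in $r_0>0$, with
\begin{align}
\Psi(r)=\frac{\pi^2}{6}\Bigl(3rW'(r)+\frac{1-r}{1+r}W(r)\Bigr),\qquad
W(r)=r(1+r)^2\int_0^\infty b^3P^{(0)}_{\rm c}(rb,b)\,db.
\label{Psi}
\end{align}
Moreover $\Psi(r)=-\Psi(1/r)>0$ for $0<r<1$, and
\begin{align}
\E[\tilde r]=\E_0[\tilde r]-c_*\omega_L+\mathcal O(L^{-6}),\qquad c_*=2\int_0^1\Psi(r)\,dr>0.
\label{mean}
\end{align}
\end{enumerate}
\end{thm}

Part (ii) covers joint distributions of several ratios, as well as ratios of higher-order spacings.

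\subsection{Expansion to all orders}
A gap ratio involves spacings of all lengths, so we need bounds on long intervals. We use two classical facts about the operator $\mathbb S$ with kernel $S$ on $L^2[0,t]$, whose largest eigenvalue is $\kappa_1(t)<1$. As $t\to\infty$,
\begin{align}
\log\det(\mathbb I-\mathbb S)\sim-\frac{\pi^2t^2}{8}\quad\text{\cite{Widom}},\qquad
\log(1-\kappa_1(t))\sim-\pi t\quad\text{\cite{Fuchs}}.
\label{classical}
\end{align}

\begin{lem}\label{bounds}
For any stationary average, and with all points in $[0,t]$,
\[
|R_n^{(j)}|\le C_j\,n^{2j}(1+t)^j,\qquad|J^{(j)}(x_1,\ldots,x_l;t)|\le C_{j,l}\,\e^{-t^2}.
\]
\end{lem}
\begin{proof}
On the finite-dimensional space of weight $j$, the functional $\av\cdot$ is a finite linear combination of evaluations at real points. It therefore suffices to bound the coefficients of $h^j$, $h=1/L$, when $\eta$ is a fixed real polynomial.

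The coefficient of $h^q$ in $K_\phi$ is $\mathcal O((1+t)^q)$. The coefficient of $h^j$ in the determinant is a sum of at most $n^j$ determinants, each with at most $j$ rows different from those of $[S(x_i,x_l)]$. The latter is a Gram matrix of unit vectors, so all its minors have modulus at most $1$. Laplace expansion along the modified rows gives the first bound.

Since $\|S(x,\cdot)\|_2\le1$, the operator $\Gamma=(\mathbb I-\mathbb S)^{-1}=\mathbb I+\mathbb S\Gamma$ has norm at most $1+\sqrt t/(1-\kappa_1)\le\e^{C(1+t)}$ on $C[0,t]$. Let $h$ be complex with $|h|\le\e^{-C_1(1+t)}$. Then $|K_\phi-S|\le C|h|$. For $C_1$ large, the kernel of $\Gamma(\mathbb K_\phi-\mathbb S)$ is thus bounded by $1/(2+2t)$. Hadamard's inequality gives
\[
|\det(\mathbb I-\mathbb K_\phi)|=\det(\mathbb I-\mathbb S)\,\bigl|\det\bigl(\mathbb I-\Gamma(\mathbb K_\phi-\mathbb S)\bigr)\bigr|\le C\det(\mathbb I-\mathbb S),
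\]
and the Neumann series gives $\|(\mathbb I-\mathbb K_\phi)^{-1}\|\le2\e^{C(1+t)}$ on $C[0,t]$. We insert these bounds into Fredholm's formula
\begin{align}
J[K](x;t)=\det(\mathbb I-\mathbb K)\,\det\bigl[(\mathbb I-\mathbb K)^{-1}K(x_i,x_{i'})\bigr]_{i,i'=0}^l,\qquad x_0=0,
\label{Fred}
\end{align}
and obtain $|J[K_\phi]|\le\e^{C_l(1+t)}\det(\mathbb I-\mathbb S)$ on this disc. The series (\ref{Jan}) converges locally uniformly in $h\in\mathbb C$, again by Hadamard's inequality. Cauchy's estimate, (\ref{classical}) and $\pi^2/8>1$ now give the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Put $M=(\log L)^{2/3}$, fix $l\ge0$, and let $\Omega'\subset[0,M]^l$ be convex. Let either $t(x)=M$, or $t(x)=x_l$ with $\Omega'\subset\{0<x_1<\cdots<x_l\}$. Let $Y$ count the $l$-tuples of distinct nonzero indices with positions $x\in\Omega'$ such that no other nonzero index has its level in $[0,t(x)]$. The sets $\Omega_n=\{(x,z):x\in\Omega',\ z\in[0,t(x)]^n\}$ are convex. With $\mathcal N_0=1$, the Bonferroni inequalities give
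\[
\Bigl|\E Y-\sum_{n<n_0}\frac{(-1)^n}{n!}\mathcal N_{l+n}(\Omega_n)\Bigr|\le\frac{\mathcal N_{l+n_0}(\Omega_{n_0})}{n_0!}.
\]
Take $n_0=\lfloor3(m+2)\log L/\log\log L\rfloor$, and apply (\ref{follow}) with $A=3m+7$ and a fixed order $m'\ge m$. Because of the factors $1/n!$, the errors add up to $\mathcal O(L^{-A})$. By Lemma~\ref{bounds}, for each $j\le m'$,
\[
\sum_{n\ge n_0}\frac1{n!}\int_{\Omega_n}|R^{(j)}_{1+l+n}|\le L^{o(1)}\Bigl(\frac{\e M}{n_0}\Bigr)^{n_0}=L^{-m-2+o(1)}.
\]
This bounds the Bonferroni remainder and allows us to complete the series in $n$. The second bound of Lemma~\ref{bounds} disposes of the terms $m<j\le m'$, so that
\begin{align}
\E Y=\sum_{j\le m}L^{-j}\int_{\Omega'}J^{(j)}(x;t(x))\,dx+\mathcal O(L^{-m-1}).
\label{EY}
\end{align}

Applying (\ref{follow}) to the null sets $\{0\}$ and $\{x_1=x_2\}\cap[0,M]^2$ shows that two levels in $[0,M]$ coincide with probability $\mathcal O(L^{-A})$. Outside this event, $X_k>M$ means that $[0,M]$ contains exactly $l$ levels besides $X_0$, for some $l<k$. Thus (\ref{EY}) with $t=M$ gives
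\[
\Prob(X_k>M)=\mathcal O(M^k\e^{-M^2}+L^{-m-1})=\mathcal O(L^{-m-1}).
\]
Finally, (\ref{EY}) with $l=k$ and $t=x_k$ evaluates $\Prob(\bs\in\Omega,\ X_k\le M)$. By Lemma~\ref{bounds}, the restriction $x_k\le M$ may be dropped from the integrals.
\end{proof}

\section{Gradient expansion and probability distributions}
The identities for the coefficients $P^{(j)}$ in this section hold for every stationary average, whether or not some spectrum follows it.

\subsection{Preliminary}
Let $S_\lambda(x,y)=\sin(\pi\lambda d)/\pi d$ be the sine kernel of density $\lambda$. A change of scale in (\ref{Jan}) gives
\begin{align}
\int F(\bs)\,J[S_\lambda](x;x_k)\,d\bs=\lambda\,\E_0[F(\bs/\lambda)].
\label{dil}
\end{align}
The next lemma says that the two perturbations in (\ref{KRZ}), which are multiples of $\d_\lambda^2S_\lambda$ and $\d_\lambda^3S_\lambda$, act as derivatives with respect to the density.

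\begin{lem}\label{hook}
For $j=1,2,3$ and any points $x_1,\ldots,x_n$,
\[
\frac{d}{d\tau}\det\bigl[(S_\lambda+\tau\d_\lambda^jS_\lambda)(x_i,x_l)\bigr]\Big|_{\tau=0}=2^{1-j}\,\d_\lambda^j\det[S_\lambda(x_i,x_l)].
\]
\end{lem}
\begin{proof}
Let $\mathsf S(\alpha,\beta)$ be the matrix of the kernel $\frac1{2\pi}\int_{-\beta}^\alpha\e^{ivd}dv$, so that $S_\lambda$ corresponds to $\alpha=\beta=\pi\lambda$. A shift of $v$ conjugates $\mathsf S$ by a diagonal matrix. Hence $\det\mathsf S$ depends only on $\alpha+\beta$, and
\[
\d_\lambda^j\det\mathsf S=(2\pi)^j\d_\alpha^j\det\mathsf S=(2\pi)^j\d_\beta^j\det\mathsf S.
\]
By Andr\'eief's identity, a $q\times q$ minor of $\mathsf B=\mathsf S(\alpha+\delta,\beta)-\mathsf S(\alpha,\beta)$ is an integral over $[\alpha,\alpha+\delta]^q$ of a product of two antisymmetric analytic functions. It is therefore $\mathcal O(\delta^{q^2})$, and
\[
\det(\mathsf S+\mathsf B)=\det\mathsf S+\operatorname{tr}(\operatorname{adj}\mathsf S\cdot\mathsf B)+\mathcal O(\delta^4).
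\]
So $\d_\alpha^j\det\mathsf S=\operatorname{tr}(\operatorname{adj}\mathsf S\cdot\d_\alpha^j\mathsf S)$ for $j\le3$, and likewise for $\beta$. The claim follows from $\d_\lambda^j\mathsf S=\pi^j(\d_\alpha^j+\d_\beta^j)\mathsf S$.
\end{proof}

\subsection{Joint distribution of consecutive spacings}
Write $D_i=s_i\,\d/\d s_i$ and $D=\sum_iD_i$, and let $\bar x_i=s_1+\cdots+s_{i-1}+s_i/2$ be the midpoint of the $i$th gap. Define
\[
\mathcal G=\frac{\pi^2}{6}\sum_is_i^2D_i(1-D)-2\pi^2\sum_{i<l}(\bar x_i-\bar x_l)^2D_iD_l+\frac1{12}D(D-1)(2D+1).
\]

\begin{prop}\label{grad}
Let $F$ be smooth on $(0,\infty)^k$ and bounded together with all its iterated $D_i$-derivatives. For $0\le j\le5$,
\begin{align}
\int FP^{(j)}d\bs=\av{u^j}\,\E_0\Bigl[\binom{1-D}{j}F\Bigr]
+\delta_{j4}\av{u'^2}\,\E_0[\mathcal GF]-\delta_{j5}\av{uu'^2}\,\E_0[\mathcal G(D+3)F].
\label{five}
\end{align}
\end{prop}
\begin{proof}
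We may assume that $F$ has compact support. The general case follows by inserting a smooth cutoff $\prod_i\chi(\tau\log s_i)$, letting $\tau\to0$, and using Lemma~\ref{bounds}.

The left side of (\ref{five}) is the coefficient of $L^{-j}$ in $\av I$, where $I=\int F\,J[K_\phi](x;x_k)\,d\bs$. The monomials of weight at most five which carry three or more primes are
\[
u''',\qquad u'''',\qquad u'u''=\tfrac12\d(u'^2),\qquad uu'''=\d\bigl(uu''-\tfrac12u'^2\bigr).
\]
They all have zero average, so only the terms of $I$ with at most two primes are needed. To find them, take $\phi(x)=\rho x+\rho_1x^2/2+\rho_2x^3/6$ with real coefficients, $\rho$ near $1$, $\rho_1=\mathcal O(\delta)$ and $\rho_2=\mathcal O(\delta^2)$. We expand to second order in $\delta$, and afterwards substitute $\rho=1+u/L$, $\rho_1=\varepsilon\d\rho$, $\rho_2=\varepsilon\d\rho_1$.

For small $\delta$, $\phi$ has an inverse $f$ on the bounded interval concerned. Then $\log f'(y)=g_0+g_1y+g_2y^2/2+\mathcal O(\delta^3)$ with
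\[
g_0=-\log\rho,\qquad g_1=-\frac{\rho_1}{\rho^2},\qquad g_2=-\frac{\rho_2}{\rho^3}+\frac{2\rho_1^2}{\rho^4}.
\]
Averaging $f'$ over an interval of length $s$ and midpoint $\bar x$ gives
\begin{align}
\log\frac{f(\bar x+s/2)-f(\bar x-s/2)}{s}=g_0+g_1\bar x+g_2\Bigl(\frac{\bar x^2}2+\frac{s^2}{24}\Bigr)+g_1^2\frac{s^2}{24}+\mathcal O(\delta^3).
\label{stretch}
\end{align}
Now replace every integration variable in $I$ by its image under $f$. The point $0$ is not integrated and leaves a factor $1/f'(0)=\rho$. By (\ref{stretch}), the kernel becomes
\begin{align*}
S(x,y)\frac{(x-y)\sqrt{f'(x)f'(y)}}{f(x)-f(y)}
&=S(x,y)\Bigl(1+\frac{2g_2-g_1^2}{24}d^2\Bigr)+\mathcal O(\delta^3)\\
&=S-\frac{2g_2-g_1^2}{24\pi^2}\,\d_\lambda^2S_\lambda\big|_{\lambda=1}+\mathcal O(\delta^3).
\end{align*}
By Hadamard's inequality, the series (\ref{Jan}) may be expanded termwise. Lemma~\ref{hook} and (\ref{dil}) show that this change of kernel acts on a test function as $-(2g_2-g_1^2)D(D-1)/(48\pi^2)$. The arguments of $F$ are stretched according to (\ref{stretch}). Taylor's formula in the variables $\log s_i$ therefore gives
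\begin{align}
I=\rho\,\E_0\bigl[(1+g_1\mathcal B_1+g_2\mathcal B_2+g_1^2\mathcal B_3)\,\e^{g_0D}F\bigr]+\mathcal O(\delta^3),
\label{Iexp}
\end{align}
where $\e^{g_0D}F(\bs)=F(\e^{g_0}\bs)$, $\mathcal B_1=\sum_i\bar x_iD_i$, and
\begin{align*}
\mathcal B_2&=\sum_i\Bigl(\frac{\bar x_i^2}2+\frac{s_i^2}{24}\Bigr)D_i-\frac{D(D-1)}{24\pi^2},\\
\mathcal B_3&=\sum_i\frac{s_i^2}{24}D_i+\frac12\sum_{i,l}\bar x_i\bar x_lD_iD_l+\frac{D(D-1)}{48\pi^2}.
\end{align*}

After the substitution, $\varepsilon\d g_0=\rho g_1$ and $\varepsilon\d g_1=\rho g_2$. For any power series $G$, stationarity thus implies
\[
\av{\rho g_1G(g_0)}=0,\qquad\av{\rho g_2G(g_0)}=-\av{\rho g_1^2G'(g_0)}.
\]
In the average of (\ref{Iexp}), the term $\mathcal B_1$ drops out and the other two combine into $\mathcal B_3-\mathcal B_2D=\mathcal G/4\pi^2$. Since $\rho g_1^2=4\pi^2L^{-4}u'^2\rho^{-3}$, we obtain
\[
\av I=\E_0\bigl[\av{\rho^{1-D}}F\bigr]+L^{-4}\,\E_0\bigl[\mathcal G\av{u'^2\rho^{-3-D}}F\bigr]\pmod{L^{-6}}.
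\]
Expanding the powers of $\rho=1+u/L$ gives (\ref{five}).
\end{proof}

\subsection{Gap-ratio distribution}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $F$ in Proposition~\ref{grad} be scale invariant, so that $DF=0$. For $j\ge2$ the polynomial $\binom{1-D}j$ is divisible by $D$, and for $j=1$ we have $\av u=0$. Hence
\begin{align}
\int FP^{(j)}d\bs=
\begin{cases}0,&j=1,2,3,\\ \av{u'^2}\,\E_0[\mathcal GF],&j=4,\\ -3\av{uu'^2}\,\E_0[\mathcal GF],&j=5.\end{cases}
\label{cancel}
\end{align}
The radial projections of $P^{(j)}d\bs$ onto the open simplex are finite measures, and these test functions determine them. There is a stationary average with $\av{u'^2}=1$, namely that of $u(t)=\sqrt2\cos(t+\vartheta)$ with $\vartheta$ uniform. Define $\Psi_k(\Omega)=\int_\Omega P^{(4)}d\bs$ for this particular average. Then (\ref{cancel}) and part (i) give part (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
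Let $k=2$, and define the continuous function $\Psi(r)=\Psi_2(\{s_1\le rs_2\})$. Then (\ref{law}) is a case of (ii). Take $F=G(\ell)$ with $\ell=\log r$ and $G'\in C_c^\infty(\mathbb R)$. On such functions $D_1=-D_2=d/d\ell$. Also $\bar x_2-\bar x_1=(s_1+s_2)/2$, so
\[
\mathcal GF=\frac{\pi^2}6(s_1+s_2)^2\Bigl(3G''+\frac{r-1}{r+1}G'\Bigr).
\]
The function $W$ is the density of $\ell$ under $\Prob_0$ weighted by $(s_1+s_2)^2$. The total mass of $\Psi_2$ is zero because $\mathcal G1=0$. Thus (\ref{cancel}) reads
\[
-\int G'\,\Psi\,d\ell=\frac{\pi^2}6\int\Bigl(3G''+\frac{r-1}{r+1}G'\Bigr)W\,d\ell.
\]
This is (\ref{Psi}) in the sense of distributions. As $\Psi$ and $W$ are continuous, $W$ is $C^1$ and the identity holds pointwise.

To find the sign, put $v=r/(1+r)$ and write
\[
W(r)=v(1-v)\int_0^\infty s^3P_{\rm c}^{(0)}\bigl(sv,s(1-v)\bigr)\,ds.
\]
Reflection symmetry of $P_{\rm c}^{(0)}$ gives $W(1/r)=W(r)$, and hence $\Psi(1/r)=-\Psi(r)$. The resolvent matrix in (\ref{Fred}) dominates $[S(x_i,x_{i'})]$, which is positive definite at distinct points. So $P^{(0)}_{\rm c}>0$ on $(0,\infty)^2$, and $W>0$.

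The levels $0=x_0<x_1<\cdots<x_{N-1}<N$ of CUE$_N$ have a density proportional to $\prod_{i<l}\sin^2(\pi(x_l-x_i)/N)$, which is log-concave. Marginals of log-concave densities are log-concave \cite{Prekopa}. Hence the density of $(s_1,s_2)$ is log-concave, and so is its pointwise limit $P^{(0)}_{\rm c}$. The function $v\mapsto P_{\rm c}^{(0)}(sv,s(1-v))$ is therefore log-concave and symmetric about $1/2$, so it is nondecreasing on $(0,1/2]$. It follows that $W'\ge0$ and $\Psi>0$ on $(0,1)$.

Finally, (\ref{mean}) follows from $\E[\tilde r]=\int_0^1\Prob(t<r<1/t)\,dt$ and the uniformity in (ii).
\end{proof}

\section{Translation-invariant kernels}
\subsection{Construction of the average}
Let $a(t)$ be smooth near $t=0$ and independent of $L$, with Taylor series $\log a(t)\sim\sum_{j\ge2}c_j(it)^j/j!$. Consider
\begin{align}
K_a(x,y)=\frac{\e^{i\pi d}a(\varepsilon d)-\e^{-i\pi d}a(-\varepsilon d)}{2\pi id}.
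\label{Ka}
\end{align}
When $a$ is a characteristic function, this is the kernel of free fermions whose Fermi edges are smeared over a width of order $1/L$.

\begin{thm}\label{DPP}
There is a stationary average for which (\ref{Rnj}) is the Taylor series in $1/L$ of $\det[K_a(x_i,x_l)]$, for every $n$. It satisfies
\begin{align}
\av{u^2}=2c_2,\qquad\av{u^3}=2c_3,\qquad\av{u'^2}=\frac{c_4}3+2c_2^2,\qquad\av{uu'^2}=\frac{c_5}6+2c_2c_3.
\label{DPPmom}
\end{align}
If $\mathcal N_n$ has the density $\det K_a(0,x)$ on $[0,\log L]^n$ for all $n$, then the spectrum follows this average.
\end{thm}
\begin{proof}
We use the notion of Giambelli compatibility from \cite{BOS}. Identify $\mathcal P$ with the ring of symmetric functions, by taking $\e^{i\eta(x)}$ as the generating series of the complete symmetric functions. Then \cite[Sect.~I.3]{Mac}
\[
k_\eta(x,y):=\frac{\e^{i\eta(x)-i\eta(y)}-1}{x-y}=\sum_{p,q\ge0}\mathsf s_{(p|q)}x^p(-y)^q,
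\]
where $\mathsf s_{(p|q)}$ are the hook Schur functions. Giambelli's formula states that $\det[\mathsf s_{(p_i|q_l)}]$ is the Schur function with Frobenius coordinates $(p_1,p_2,\ldots|\,q_1,q_2,\ldots)$. The minors of the coefficient matrix of $k_\eta$, including the empty one, therefore form a basis of $\mathcal P$.

Define $\av\cdot_a$ by sending each of them to the corresponding minor for $k_a(x,y)=(a(x-y)-1)/(x-y)$. By the Cauchy--Binet formula,
\begin{align}
\bigl\langle\det[k_\eta(x_i,y_l)]\bigr\rangle_a=\det[k_a(x_i,y_l)]
\label{Giam}
\end{align}
as formal series. We have $\av1_a=1$ and $i\av u_a=a'(0)=0$. Moreover $\d k_\eta=(\d_x+\d_y)k_\eta$, whereas $(\d_x+\d_y)k_a=0$. So (\ref{Giam}) implies that $\av\cdot_a$ is stationary.

Let $\av\cdot$ be the average for $\eta=\eta_1+\eta_2$, where $\eta_1$ and $\eta_2$ are averaged separately with $\av\cdot_a$. Conjugation by $\e^{i(\eta_1-\eta_2)(\varepsilon x)/2}$ turns $K_\phi$ into
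\[
S(x,y)+\frac1{iL}\bigl(\e^{i\pi d}k_{\eta_1}(\varepsilon x,\varepsilon y)+\e^{-i\pi d}k_{\eta_2}(\varepsilon y,\varepsilon x)\bigr).
\]
The determinant of this sum is linear in the minors of $k_{\eta_1}$ and linear in those of $k_{\eta_2}$. By (\ref{Giam}), averaging replaces both kernels by $k_a$, which produces $\det K_a$. On $[0,\log L]^2$ the $j$th derivative of $K_a$ in $1/L$ is $\mathcal O(\log^jL)$, so Taylor's theorem gives (\ref{suff}).

For the moments, apply the same linearity to the matrix $[k_\eta(x_i,x_l)]$ with $1/(x_i-x_l)$ added to its off-diagonal entries. For sizes two and three this gives
\begin{align*}
\av{u(x)u(y)}_a&=\frac{1-a(d)a(-d)}{d^2}=c_2-\Bigl(\frac{c_4}{12}+\frac{c_2^2}2\Bigr)d^2+\cdots,\\
\av{u(x_1)u(x_2)u(x_3)}_a&=i\,\frac{\prod_ja(d_j)-\prod_ja(-d_j)}{d_1d_2d_3}
=c_3-\Bigl(\frac{c_5}{24}+\frac{c_2c_3}2\Bigr)\sum_jd_j^2+\cdots,
\end{align*}
where $d_j=x_j-x_{j+1}$ cyclically. Since first moments vanish, the second and third moments of $\av\cdot$ are twice these. Differentiating in two of the points gives (\ref{DPPmom}).
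\end{proof}

\subsection{Circular unitary ensemble}
The unfolded CUE$_N$ kernel $\sin(\pi d)/(N\sin(\pi d/N))$ is (\ref{Ka}) with $L=N$ and $a(t)=(t/2)/\sin(t/2)$. Here $c_2=-1/12$, $c_4=1/120$ and $c_3=c_5=0$. Theorem~\ref{main} thus applies to the periodically extended eigenphases, with
\[
\av{u^2}=-\frac16,\qquad\omega_N=\frac1{60N^4}.
\]
For $k=1$, Eq.~(\ref{five}) gives $P^{(2)}=-\frac1{12}(s^2P^{(0)})''$, which is the identity of \cite{FS}. For the gap ratio, the expansion also holds for the density:
\begin{align}
P_{\rm r}(r)=P_{\rm r}^{(0)}(r)+\frac{\Psi'(r)}{60N^4}+\mathcal O(N^{-6})\qquad\text{uniformly in }r>0.
\label{CUE}
\end{align}

To see this, write $P_{\rm r}(r)=\int b\,P_{\rm c}(rb,b)\,db$, where $P_{\rm c}$ is the J\'anossy density on an interval of length $t=(1+r)b<N$. The proof of the second bound in Lemma~\ref{bounds} applies unchanged to the CUE kernel, as an analytic function of $h=1/N$ on the disc used there. For $t\le M=(\log N)^{2/3}$ and large $N$, it bounds the Taylor remainder of $P_{\rm c}$ after order five by $CN^{-6}\e^{-t^2}$.

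For $t>M$, let $\kappa_1\ge\kappa_2\ge\cdots$ now denote the eigenvalues of the CUE kernel on $[0,t]$. They increase with $t$. Eq.~(\ref{Fred}) and the Cauchy--Binet formula give
\[
P_{\rm c}\le\prod_{i>3}\bigl(1-\kappa_i(t)\bigr)\le\frac{\prod_i(1-\kappa_i(M))}{(1-\kappa_1(M))^3}\le C\e^{-M^2},
\]
where the last step uses the determinant and resolvent bounds from the same proof. This range contributes $\mathcal O(N^2\e^{-M^2})$, and (\ref{CUE}) follows from (\ref{cancel}).

\subsection{The model kernel for the Riemann zeros}\label{model}
The displayed terms of (\ref{KRZ}) are those of $K_a$ with $c_2=-\Lambda$ and $c_3=-3Q$. They alone determine $P^{(3)}$. By Theorem~\ref{DPP} and (\ref{cancel}),
\[
P^{(3)}_{\rm RZ,r}(r):=\int_0^\infty b\,P^{(3)}(rb,b)\,db=0\qquad\text{for all }r>0.
\]
This is the coefficient which was taken to be the leading correction in \cite[Sect.~5.2]{Nish}. Its vanishing can also be read off from Lemma~\ref{hook}. The third-order term of the J\'anossy density is $-Q\,\d_\lambda^3J[S_\lambda]$, and (\ref{dil}) is linear in $\lambda$ when $F$ is scale invariant.

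\section{Riemann zeta zeros}
\subsection{Correlation functions}
From now on $L=\log(T/2\pi)$. We first write down the formulas of \cite{CFZ,CS}. Take small shifts $\alpha_j,\alpha_j'$ $(j\in U)$ and $\beta_l,\beta_l'$ $(l\in V)$, and set
\[
\mu=\sum_{j\in U}(\delta_{\alpha_j}-\delta_{\alpha_j'}),\quad
\nu=\sum_{l\in V}(\delta_{\beta_l}-\delta_{\beta_l'}),\quad
\mu_{p,q}=\int p^{-q\alpha}d\mu,\quad\nu_{p,q}=\int p^{-q\beta}d\nu,
\]
where $p$ is prime. Put $\xi(s)=s\zeta(1+s)$, and let $\E_\vartheta$ be the mean over $\vartheta\in[0,2\pi]$. Define
\begin{align}
Z&=\prod_{j,l}\frac{(\alpha_j+\beta_l')(\alpha_j'+\beta_l)}{(\alpha_j+\beta_l)(\alpha_j'+\beta_l')},\qquad
\mathcal H=\exp\Bigl(\iint\log\xi(\alpha+\beta)\,d\mu\,d\nu\Bigr)\prod_p\mathcal A_p,
\label{ZH}\\
\mathcal A_p&=\exp\Bigl(-\sum_{q\ge1}\frac{\mu_{p,q}\nu_{p,q}}{qp^q}\Bigr)\E_\vartheta\e^{Y_p},\qquad
Y_p=\sum_{q\ge1}\frac{\mu_{p,q}\e^{-iq\vartheta}+\nu_{p,q}\e^{iq\vartheta}}{qp^{q/2}}.
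\nonumber
\end{align}
The product $Z\mathcal H$ is the usual quotient of zeta values times its arithmetic factor. The ratios conjecture \cite{CFZ} concerns the mean, over $t$ near $T$, of
\[
\prod_{j\in U}\frac{\zeta(\frac12+it+\alpha_j)}{\zeta(\frac12+it+\alpha_j')}\prod_{l\in V}\frac{\zeta(\frac12-it+\beta_l)}{\zeta(\frac12-it+\beta_l')}.
\]
Its main term is
\[
\mathcal R_{U,V}=\sum_{\substack{U'\subset U,\ V'\subset V\\|U'|=|V'|}}
\e^{-L(\sum_{U'}\alpha_j+\sum_{V'}\beta_l)}\,(Z\mathcal H)\big|_{\alpha_{U'}\leftrightarrow-\beta_{V'}}.
\]
From it, Conrey and Snaith \cite{CS} derived the $n$-point correlation function of the ordinates at distinct points $T+x_1,\ldots,T+x_n$:
\begin{align}
R_n^\zeta(x)=\frac1{(2\pi)^n}\sum_{\substack{U,V\subset\{1,\ldots,n\}\\U\cap V=\emptyset}}L^{n-|U|-|V|}
\prod_{j\in U}\frac{\d}{\d\alpha_j}\prod_{l\in V}\frac{\d}{\d\beta_l}\,\mathcal R_{U,V}
\bigg|_{\substack{\alpha_j=\alpha_j'=ix_j\\\beta_l=\beta_l'=-ix_l}}.
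\label{CS}
\end{align}
Its unfolded version is $R_{{\rm RZ},n}(x)=\varepsilon^nR_n^\zeta(\varepsilon x)$. Until Section~\ref{zetagap} we study these explicit functions and assume no conjecture.

\begin{lem}\label{Hbound}
If $|U|,|V|\le n$ and all shifts have modulus at most $1/(20n)$, then $\mathcal H$ is holomorphic and bounded by an absolute constant. Each homogeneous term of its Taylor series is a polynomial in the moments of $\mu$ and $\nu$, with coefficients independent of $U$ and $V$.
\end{lem}
\begin{proof}
The double integral in (\ref{ZH}) is a sum of at most $n^2$ second differences of $\log\xi$, each of size $\mathcal O(n^{-2})$. Next, $|\mu_{p,q}|,|\nu_{p,q}|\le q\,p^{q/20}\log p\le Cq\,p^{q/10}$. Thus
\[
Y_p=\mathcal O(p^{-2/5}),\qquad\E_\vartheta Y_p=0,\qquad\tfrac12\E_\vartheta Y_p^2=\frac{\mu_{p,1}\nu_{p,1}}p+\mathcal O(p^{-8/5}).
\]
The term $\mu_{p,1}\nu_{p,1}/p$ cancels in $\mathcal A_p$, so $\mathcal A_p=1+\mathcal O(p^{-6/5})$ uniformly. This proves the first claim.

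Expanding $\log\xi(\alpha+\beta)$, $p^{-q\alpha}$ and $p^{-q\beta}$ expresses every factor of $\mathcal H$ as a series in the moments. By the same cancellation, the coefficients of $\mathcal A_p$ in degree $j\ge1$ are $\mathcal O(p^{-3/2}\log^jp)$. The product therefore converges coefficientwise.
\end{proof}

For $x,y\in\mathbb C^n$, let $H(x|y)$ be the value of $\mathcal H$ at $\alpha_j=-\beta_j'=ix_j$ and $\alpha_j'=-\beta_j=iy_j$, $j=1,\ldots,n$. For a function $G(x|y)$, define the multiple divided difference
\[
\nabla G(x|y)=\int_{[0,1]^n}(\d_{x_1}\cdots\d_{x_n}G)\bigl((y_j+\tau_j(x_j-y_j))_j\,\big|\,y\bigr)\,d\tau.
\]

\begin{lem}\label{det}
With $G(x|y)=\e^{iL\sum_j(x_j-y_j)}H(x|y)$, and for distinct $x_j$ with $|x_j|<1/(20n)$,
\begin{align}
R_n^\zeta(x)=\frac1{(2\pi i)^n}\sum_{w\in\mathfrak S_n}\operatorname{sgn}(w)\,\nabla G(x_{w(1)},\ldots,x_{w(n)}\,|\,x).
\label{Rdet}
\end{align}
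\end{lem}
\begin{proof}
Both sides are linear in $\mathcal H$, and commute with the summation of its Taylor series. A polynomial in the moments of $\mu$ and $\nu$ is a linear combination of derivatives of $\exp(\int f\,d\mu+\int g\,d\nu)$ with respect to the coefficients of polynomials $f$ and $g$. By Lemma~\ref{Hbound}, it is enough to prove (\ref{Rdet}) with $\mathcal H$ replaced by this exponential.

Put $E_+(y)=\e^{iLy+f(iy)}$, $E_-(y)=\e^{g(-iy)}$ and $\e^{i\theta}=E_+/E_-$. Then $G=\prod_j\e^{i\theta(x_j)-i\theta(y_j)}$, and the right side of (\ref{Rdet}) is
\begin{align}
\det\biggl[\frac{\e^{i\theta(x_l)-i\theta(x_j)}-1}{2\pi i(x_l-x_j)}\biggr]_{j,l=1}^n.
\label{gsk}
\end{align}

On the left side, write $\alpha_j=iy_j$, $\alpha_j'=ix_j$, $\beta_l=-iy_l$ and $\beta_l'=-ix_l$. Define matrices indexed by $U\cup V$:
\[
\mathsf C_{jl}=\frac{x_j-y_j}{x_j-y_l},\qquad\mathsf C^\pm_{jl}=\frac{E_\pm(y_l)}{E_\pm(x_j)}\,\mathsf C_{jl}.
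\]
Let $\mathsf C^{U,V}$ have the rows of $\mathsf C^+$ in $U$ and those of $\mathsf C^-$ in $V$. Expand its determinant along the rows $U$, and label the chosen columns as $\tilde U=(U\setminus U')\cup V'$, with complement $\tilde V$. By Cauchy's determinant formula, the signed product of the two complementary minors of $\mathsf C$, divided by $\det\mathsf C$, equals
\[
\frac{\prod_{j\in U,\,l\in\tilde V}(x_j-y_l)\prod_{j\in\tilde U,\,l\in V}(y_j-x_l)}
{\prod_{j\in U,\,l\in V}(x_j-x_l)\prod_{j\in\tilde U,\,l\in\tilde V}(y_j-y_l)}
=Z\big|_{\alpha_{U'}\leftrightarrow-\beta_{V'}}.
\]
The factors $E_\pm$ supply the swapped $\mathcal H$ times $\exp\bigl(iL\sum_{\tilde U}y_j-iL\sum_Ux_j\bigr)$. Consequently
\[
\mathcal R_{U,V}=\e^{iL\sum_U(x_j-y_j)}\,\frac{\det\mathsf C^{U,V}}{\det\mathsf C}.
\]

At $y_j=x_j$ the $j$th rows become unit vectors, and the index $j$ drops out. When $\d/\d\alpha_j=-i\d_{y_j}$ acts on the prefactor, it yields $-L$ times the expression without $j$. This cancels the term of (\ref{CS}) in which $j\notin U\cup V$. Only the terms with $U\cup V=\{1,\ldots,n\}$ and all derivatives on the quotient remain. Since $\d/\d\beta_l=i\d_{y_l}$, multilinearity in the rows gives
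\[
(2\pi)^nR_n^\zeta(x)=\prod_{j=1}^n(-i\d_{y_j})\,\frac{\det(\mathsf C^+-\mathsf C^-)}{\det\mathsf C}\bigg|_{y=x}.
\]
The $j$th row of $\mathsf C^+-\mathsf C^-$ is divisible by $y_j-x_j$, and $\det\mathsf C=1$ at $y=x$. The right side is therefore
\[
\det\biggl[\frac{E_+(x_l)/E_+(x_j)-E_-(x_l)/E_-(x_j)}{i(x_l-x_j)}\biggr].
\]
Conjugation by the diagonal matrix $E_-(x_j)$ turns this into $(2\pi)^n$ times (\ref{gsk}).
\end{proof}

\subsection{Arithmetic constants}
Let
\[
B(s)=\sum_p\frac{\log^2p}{(p^{1+s}-1)^2}-(\log\xi)''(s).
\]
The constants of \cite{BBLM} are $\Lambda=B(0)$ and $Q=\sum_p\log^3p/(p-1)^2$. We need two more:
\begin{align}
\Lambda_4=B''(0)=\sum_p\frac{2p(2p+1)\log^4p}{(p-1)^4}-(\log\xi)''''(0),\qquad
Q_5=\sum_p\frac{2p(3p+2)\log^5p}{(p-1)^4}.
\label{consts}
\end{align}
By the Hadamard product, $-(\log\xi)''''(0)=6\sum_z(1-z)^{-4}=0.088\ldots$, where $z$ runs over the trivial and nontrivial zeros of $\zeta$. In particular $\Lambda_4>0$. Numerically, $\Lambda_4\approx33.9$ and $Q_5\approx161$.

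\begin{prop}\label{arith}
There is a stationary average for which the functions $R_{{\rm RZ},n}$ have the Taylor series (\ref{Rnj}) and satisfy (\ref{suff}) for $n\le\log L$ and large $L$. It has
\begin{align}
\av{u^2}=-2\Lambda,\qquad\av{u^3}=-6Q,\qquad\av{u'^2}=-2\Lambda_4,\qquad\av{uu'^2}=-Q_5.
\label{zmom}
\end{align}
\end{prop}
\begin{proof}
Let $\sigma=\sum_j(\delta_{x_j}-\delta_{y_j})$, with moments $\sigma_q$. By Lemma~\ref{Hbound}, $H$ is a series in $\sigma_1,\sigma_2,\ldots$ whose coefficients do not depend on $n$. Any finite number of these moments are algebraically independent for large $n$. The identity
\begin{align}
\Bigl\langle\exp\Bigl(i\int\eta\,d\sigma\Bigr)\Bigr\rangle
=\Bigl\langle\exp\Bigl(i\sum_{q\ge1}\frac{\sigma_qu^{(q-1)}}{q!}\Bigr)\Bigr\rangle=H(x|y)
\label{defav}
\end{align}
therefore defines a linear functional on $\mathcal P$ with $\av1=1$. On this exponential, $\d$ acts as the generator of a common translation of all $x_j$ and $y_j$. Such a translation preserves $\alpha+\beta$ and the products $\mu_{p,q}\nu_{p,q}$, and it only shifts $\vartheta$ in $Y_p$. So $H$ is invariant, and $\av{\d G}=0$ for all $G\in\mathcal P$.

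After unfolding, (\ref{Rdet}) expresses $R_{{\rm RZ},n}$ through $G=\e^{2\pi i\sum_j(x_j-y_j)}H(\varepsilon x|\varepsilon y)$. By (\ref{defav}), its Taylor series in $1/L$ is the average of (\ref{gsk}) with $\theta=2\pi\phi$. That matrix is conjugate to the matrix of $K_\phi$, so the series is (\ref{Rnj}).

Now let $x\in[0,\log L]^n$, and let $\varepsilon$ be complex with $|\varepsilon|\le1/(20n(1+\log L))$. Lemma~\ref{Hbound} and Cauchy's estimate on unit discs give $|\nabla G|\le C^n$. Thus $R_{{\rm RZ},n}$ is holomorphic in this $\varepsilon$-disc and bounded there by $n!\,C^n$. This implies (\ref{suff}).

For the moments, note that $Y_p=i\int\eta_p\,d\sigma$, where
\[
\eta_p'(x)=u_p(x)=-\log p\sum_{q\ne0}p^{-|q|/2}\e^{iq(x\log p+\vartheta)}.
\]
Hence
\begin{align*}
\log H={}&-\iint\log\xi(i(x-y))\,d\sigma(x)d\sigma(y)\\
&+\sum_p\Bigl(\log\E_\vartheta\e^{i\int\eta_pd\sigma}+\sum_{q\ge1}\frac1{qp^q}\iint p^{-iq(x-y)}d\sigma(x)d\sigma(y)\Bigr).
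\end{align*}
We compare this with the cumulant expansion of (\ref{defav}). There is no term linear in $\sigma$, so $\av u=0$. The quadratic terms give
\begin{align*}
\av{u(x)u(y)}&=(\log\xi)''(id)+(\log\xi)''(-id)-2\sum_{p,\,q\ge1}\frac{q-1}{p^q}\log^2p\,\cos(qd\log p)\\
&=-B(id)-B(-id).
\end{align*}
Thus $\av{u^2}=-2B(0)$ and $\av{u'^2}=-2B''(0)$.

The cumulants of order at least three are the sums over $p$ of those of $u_p$. Three nonzero frequencies with sum zero have the form $\pm(j,l,-j-l)$ with $j,l\ge1$, where the last entry may stand in any of the three places. Therefore
\begin{align*}
\E_\vartheta u_p^3&=-6\log^3p\sum_{j,l\ge1}p^{-j-l}=-\frac{6\log^3p}{(p-1)^2},\\
\E_\vartheta u_pu_p'^2=-\tfrac12\E_\vartheta u_p^2u_p''&=-\log^5p\sum_{j,l\ge1}\frac{j^2+l^2+(j+l)^2}{p^{j+l}}=-\frac{2p(3p+2)\log^5p}{(p-1)^4}.
\end{align*}
Summing over $p$ completes (\ref{zmom}).
\end{proof}

Proposition~\ref{arith} also determines how far the model (\ref{KRZ}) is valid. Through weight three, a stationary average is fixed by $\av{u^2}$ and $\av{u^3}$, and the values in (\ref{zmom}) agree with those of Section~\ref{model}. So for every fixed $n$,
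\[
R_{{\rm RZ},n}(x)=\det[K_{\rm RZ}(x_i,x_l)]+\mathcal O(L^{-4})
\]
locally uniformly in $x$. The Conrey--Snaith formulas thus imply the kernel conjecture of \cite{BBLM}.

At the next order the determinantal description fails. Expanding (\ref{Rnj}) for $n=2$ gives
\[
R_{{\rm RZ},2}(0,1)=1+\frac{\pi^2}{3L^4}\bigl(\av{u^4}-5\av{u'^2}\bigr)+\mathcal O(L^{-5}).
\]
The fourth cumulant of $u_p$ is at least $-2(\E_\vartheta u_p^2)^2=-8\log^4p/(p-1)^2$. Hence $\av{u^4}\ge-2\Lambda_4$, and the bracket is at least $8\Lambda_4>0$. A DPP of unit density with a Hermitian kernel has pair correlation at most $1$. No such process can therefore reproduce (\ref{CS}) at the order where the gap ratio first deviates.

\subsection{Gap-ratio distribution}\label{zetagap}
List the ordinates $\gamma_j$ of the nontrivial zeros in nondecreasing order, with multiplicity. Choose $j$ uniformly among the indices with $T<\gamma_j\le T+T\e^{-\sqrt{\log T}}$, and consider the spectrum $X_i=(\gamma_{j+i}-\gamma_j)L/2\pi$. Across this window the mean density varies by less than any power of $1/L$.

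\begin{hyp}
For every $A>0$, uniformly in the range (\ref{range}),
\[
\mathcal N_n(\Omega)=\int_\Omega R_{{\rm RZ},n+1}(0,x)\,dx+\mathcal O(L^{-A}).
\]
\end{hyp}

For fixed $n$ and smooth test functions, the ratios conjecture predicts an error which saves a power of $T$ \cite{CS}. Hypothesis CS asks only for savings of powers of $\log T$. However, it asks for them with sharp cutoffs and uniformly for $n=\mathcal O(\log\log T/\log\log\log T)$, because a spacing distribution involves correlations of all orders. We do not claim that it follows from the statements for fixed $n$.

\begin{thm}\label{zeta}
Assume Hypothesis CS. Then Theorem~\ref{main} applies to the Riemann zeros. In particular, uniformly in $r_0>0$,
\begin{align*}
\Prob(r\le r_0)&=\int_0^{r_0}P_{\rm r}^{(0)}(r)\,dr-\Bigl(\frac{2\Lambda_4}{L^4}-\frac{3Q_5}{L^5}\Bigr)\Psi(r_0)+\mathcal O(L^{-6}),\\
\E[\tilde r]&=\E_0[\tilde r]+c_*\Bigl(\frac{2\Lambda_4}{L^4}-\frac{3Q_5}{L^5}\Bigr)+\mathcal O(L^{-6}).
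\end{align*}
The first deviation is of order exactly $L^{-4}$ for each fixed $r_0\ne1$. The second is of order exactly $L^{-4}$ and is positive for large $T$.
\end{thm}
\begin{proof}
By Hypothesis CS and (\ref{suff}), the zeros follow the average of Proposition~\ref{arith}. Insert (\ref{zmom}) into Theorem~\ref{main}(iii), and use $\Lambda_4>0$.
\end{proof}

Under the same hypothesis, the case $k=1$ of (\ref{five}) gives the first corrections to the spacing density $p_0=P^{(0)}$ as
\[
-\frac{\Lambda}{L^2}(s^2p_0)''-\frac{Q}{L^3}\,s\,(s^2p_0)'''.
\]
Through third order this is the CUE correction at $N=N_{\rm e}$, evaluated at $(1+Q/\Lambda L)s$. It confirms the rescaling rule proposed in \cite[Eq.~(24)]{BBLM}. For the gap ratio, in contrast, the leading deviation is the CUE term of (\ref{CUE}) at $N=N_{\rm e}$ multiplied by
\[
-\frac{5\Lambda_4}{6\Lambda^2}\approx-11.4.
\]

We end with a rough comparison with the data, which is not part of the proofs. The fit $0.1896\,N_{\rm e}^{-3.081}$ for the mean ratio in \cite[Fig.~6]{Nish} covers $16\lesssim L\lesssim49$. The two terms of Theorem~\ref{zeta} are proportional to about $L^{-4}(1-7.1/L)$, whose logarithmic slope runs from about $-3.2$ to $-3.8$ over this range. Replacing $(s_1+s_2)^2$ by $4$ in $W$ and using the surmise of \cite{ABGR} gives $c_*\approx11$. The predicted deviation at $L\approx49$ is then about $10^{-4}$, which is the size of the fitted value there. The omitted terms need not be small at these heights, so this only suggests that the observed exponent is a pre-asymptotic one.

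\end{document}
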